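\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\trelu}{\mathrm{TrReLU}}
\newcommand{\elu}{\mathrm{ELU}}
\newcommand{\bool}{\mathrm{bool}}
\newcommand{\sig}{\mathrm{sig}}
\newcommand{\spl}{\mathrm{softplus}}
\newcommand{\Lev}{\mathrm{Lev}}
\newcommand{\dm}{\Diamond}
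\newcommand{\Estar}{E_\star}
\newcommand{\MPLang}{\text{-}\mathrm{MPLang}}
\newcommand{\gen}[1]{\R\langle #1\rangle}
\newcommand{\step}[1]{\par\smallskip\noindent\emph{#1}}

\title{Which Activations Have the Boolean Power of ReLU?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\emergencystretch=2em
\maketitle

\begin{abstract}
Barcel\'o, Geerts, Lanzinger, Pakhomenko and Van den Bussche found a Boolean
$\relu\MPLang$ query that eventually constant activations cannot express. We
determine exactly when $\Sigma\MPLang$ expresses this query, for every collection
$\Sigma$ of continuous functions of at most linear growth definable in an o-minimal
structure. Discontinuities are allowed if $\Sigma$ contains the unit step. The query
is expressible if and only if a feedforward $\Sigma$-network equals ReLU outside a
bounded interval, and in that case so is every rational $\relu\MPLang$ query on
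Boolean-featured graphs. Consequently the separation extends to \emph{all} bounded
o-minimal activations, such as sigmoid and tanh, and also to the unbounded
activations softplus, GELU and SiLU, while it fails for ELU. The lower bounds hold on
trees with one Boolean feature, allow arbitrary real coefficients and identity
layers, and assume no classification margin.
\end{abstract}

\section{Introduction}

The language $\Sigma\MPLang$ describes what message-passing graph neural networks
(GNNs) compute when their layers use the identity or an activation function from
$\Sigma$ \cite{GSV}. An expression assigns a number to every node of a graph, and
selecting the nodes at which this number is positive gives a Boolean query. We ask
which choices of $\Sigma$ suffice for the Boolean queries of ReLU.

Benedikt, Lu and Tan \cite{BLT} separated ReLU from eventually constant activations
for GNNs without identity layers. With identity layers, Barcel\'o, Geerts, Lanzinger,
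Pakhomenko and Van den Bussche proved a separation first for numerical queries
\cite{Logical} and then for Boolean queries \cite{Power}. The last result is our
starting point. It gives an explicit $\relu\MPLang$ expression $\Estar$ whose Boolean
query cannot be defined with eventually constant activations. It does not cover
sigmoid, tanh, or any unbounded activation such as GELU. Khalife and Tonelli-Cueto
\cite{KT} proved lower bounds for a class of activations that includes sigmoid and
tanh, but they require a fixed margin between accepted and rejected nodes. In
$\Sigma\MPLang$ there is no margin. This matters, because a single sigmoid GNN can
distinguish all nodes that a given number of rounds of colour refinement
distinguishes \cite{BKR}. So one cannot argue, as in \cite{Power}, by finding two
finite graphs on which a candidate expression has the same value.

We prove an exact criterion. For o-minimal collections $\Sigma$ of at most linear
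growth that consist of continuous functions or contain the unit step,
\[
\begin{gathered}
\Sigma\MPLang\text{ defines the Boolean query of }\Estar\\
\iff\quad
\text{some feedforward $\Sigma$-network equals $\relu(x)$ for all large $|x|$.}
\end{gathered}
\]
When these conditions hold, $\Sigma\MPLang$ simulates all of rational $\relu\MPLang$
on Boolean-featured graphs. The criterion rules out sigmoid, tanh, arctan, softsign,
truncated ReLU and the unit step, even when they are all used together. It also shows
that unboundedness alone does not give the Boolean power of ReLU. Softplus, GELU and
SiLU approach ReLU exponentially fast, yet they cannot define the query, whereas ELU
can. We also show that neither o-minimality nor the growth bound can be removed.

\section{Preliminaries}\label{sec:prelim}

Graphs are finite, simple and undirected. A graph is \emph{Boolean-featured} if its
nodes carry features $P_1,P_2,\dots$ with values in $\{0,1\}$. We write $P$ when
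there is only one feature. For a set $\Sigma$ of functions $\R\to\R$, the
$\Sigma\MPLang$ expressions are
\[
e\ \Coloneqq\ 1\ \mid\ P_i\ \mid\ ae\ \mid\ e+e\ \mid\ \dm e\ \mid\ \sigma(e),
\qquad a\in\R,\ \sigma\in\Sigma .
\]
On a graph, $(\dm e)(v)$ is the sum of $e(u)$ over the neighbours $u$ of $v$, and the
other constructors act node by node. The \emph{depth} of an expression is its nesting
depth of $\dm$. An expression is \emph{rational} if all its coefficients $a$ are.

We use $\relu(x)=\max\{0,x\}$, $\trelu(x)=\min\{1,\relu(x)\}$,
$\sig(x)=1/(1+\eu^{-x})$ and $\spl(x)=\log(1+\eu^x)$. The unit step $\bool$ is the
indicator of $(0,\infty)$. Finally, $\elu(x)$ is $x$ for $x\ge0$ and $\eu^x-1$ for
$x\le0$.

\begin{definition}[Booleanisation]
The Boolean query $e_\B$ selects the nodes $v$ with $e(v)>0$. On a class of graphs,
two expressions are \emph{numerically equivalent} if they have the same values, and
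\emph{Boolean equivalent} if they select the same nodes.
\end{definition}

\begin{definition}[Reproducing ReLU]
The \emph{$\Sigma$-networks} form the least set of functions $\R\to\R$ that contains
$1$ and $x$ and is closed under real linear combinations and under
$\varphi\mapsto\sigma\circ\varphi$ for $\sigma\in\Sigma$. We say that $\Sigma$
\emph{reproduces ReLU} if there are a $\Sigma$-network $\varphi$ and a real $A>0$
such that $\varphi(x)=\relu(x)$ whenever $|x|\ge A$.
\end{definition}

An expansion $\mathcal R$ of the ordered field of reals is \emph{o-minimal} if every
definable subset of $\R$ is a finite union of points and intervals. Here and below,
\emph{definable} means first-order definable in $\mathcal R$ with real parameters.

\begin{definition}[Tameness and linear growth]
A collection $\Sigma$ is \emph{tame} if its members are definable in one o-minimal
expansion of the real field. It has \emph{linear growth} if for each
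$\sigma\in\Sigma$ the function $|\sigma(x)|/(1+|x|)$ is bounded on $\R$.
\end{definition}

The real field with $\exp$, $\arctan$ and $\operatorname{erf}$ is o-minimal
\cite{Spe}. Hence the activations named in the introduction together form a tame
collection of linear growth.

We need the following standard properties of an o-minimal $\mathcal R$; see
\cite{vdD,PS}. Definable sets and functions extend to any elementary extension $\M$
of $\mathcal R$, and we use the same names for the extensions. For a finite tuple $a$
from $\M$, put $\gen a\coloneqq\{F(a):F\text{ a definable function}\}$.

\begin{fact}\label{fact:omin}\leavevmode
\begin{enumerate}
\item \emph{Monotonicity.} For a definable function $\R\to\R$, one can remove finitely
many points so that it is $C^1$ and monotone on each remaining interval.
\item \emph{Cell decomposition.} A definable set is a finite union of cells, which
can be chosen so that a given definable function is continuous on each.
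\item \emph{Uniform finiteness.} The members of a definable family of subsets of $\R$
have a bounded number of connected components.
\item \emph{Definable choice.} A definable family of nonempty sets has a definable
choice function. Consequently $\gen a$ is an elementary substructure of $\M$.
\item \emph{Exchange.} If $a$ has $k$ entries, there are no
$b_1,\dots,b_{k+1}\in\gen a$ with $b_i\notin\gen{b_1,\dots,b_{i-1}}$ for all $i$.
\end{enumerate}
\end{fact}

Let $\sigma$ be definable and of linear growth. By monotonicity, $\sigma'$ has limits
$c^\sigma_\pm$ at $\pm\infty$, and by linear growth they are finite. So $\sigma$ is
Lipschitz on two rays and bounded between them. Hence there is a constant $C_\sigma$
with
\begin{equation}\label{eq:lip}
|\sigma(x)-\sigma(x')|\le C_\sigma\,(1+|x-x'|)\qquad\text{for all }x,x'\in\R .
\end{equation}

\section{The main theorem}

We begin with the positive direction.

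\begin{proposition}\label{prop:simulate}
If $\Sigma$ reproduces ReLU, then on Boolean-featured graphs each rational
$\relu\MPLang$ expression is numerically equivalent to a $\Sigma\MPLang$ expression.
\end{proposition}

\begin{proof}
Let the network $\varphi$ equal $\relu$ for $|x|\ge A$, and put
\[
\psi(x)\coloneqq\tfrac1A\bigl(\varphi(A(3x-1))-\varphi(A(2x-1))\bigr).
\]
For $k\in\Z$ we have $|3k-1|\ge1$ and $|2k-1|\ge1$, so
$\psi(k)=\relu(3k-1)-\relu(2k-1)=\relu(k)$. By induction, a rational $\relu\MPLang$
expression $e$ has all its values in $\frac1m\Z$ for some integer $m\ge1$ that
depends only on $e$. Working from the inside out, replace each subexpression
$\relu(e)$ by $\frac1m\psi(me)$.
\end{proof}

The separating expression of \cite{Power} is
\begin{equation}\label{eq:Estar}
\boxed{\ \Estar\coloneqq\dm\relu(z)-\dm1+4,\qquad\text{where }z\coloneqq2\dm P-\dm1+1.\ }
\end{equation}
Its Boolean query alone yields a converse to Proposition~\ref{prop:simulate}.

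\begin{theorem}[Main theorem]\label{thm:main}
Let $\Sigma$ be a tame collection of linear growth. Assume that all members of
$\Sigma$ are continuous, or that $\bool\in\Sigma$. The following are equivalent.
\begin{enumerate}
\item[(a)] Some $\Sigma\MPLang$ expression, with arbitrary real coefficients, is
Boolean equivalent to $\Estar$ on finite trees with one Boolean feature.
\item[(b)] $\Sigma$ reproduces ReLU.
\item[(c)] On Boolean-featured graphs, every rational $\relu\MPLang$ expression is
numerically equivalent to a $\Sigma\MPLang$ expression.
\end{enumerate}
\end{theorem}

For lower bounds the assumption on continuity costs nothing, since one may always add
$\bool$ to $\Sigma$ before testing (b).

\begin{corollary}\label{cor:negative}
Let $\Sigma$ be a tame collection of linear growth. In each of the following cases,
$\Sigma\MPLang$ cannot define $(\Estar)_\B$, even on finite trees with one Boolean
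feature.
\begin{enumerate}
\item Every $\sigma\in\Sigma$ satisfies $\sigma(x)=c_\sigma x+o(|x|)$ as
$|x|\to\infty$, for some $c_\sigma\in\R$. This includes every tame collection of
bounded functions.
\item Every $\sigma\in\Sigma\setminus\{\bool\}$ is real analytic. This includes the
collection consisting of softplus, GELU, SiLU, sigmoid, tanh and $\bool$.
\end{enumerate}
\end{corollary}

\begin{proof}
Adding $\bool$ preserves both hypotheses, so it suffices to refute (b).

In case (1), for each $\sigma$ and each $\varepsilon>0$ there is a constant $C$ with
$|\sigma(u)-c_\sigma u|\le\varepsilon|u|+C$ for all $u$. By induction, every
$\Sigma$-network has the form $cx+o(|x|)$. ReLU does not have this form.

In case (2), suppose that a network $\varphi$ equals $\relu$ for large $|x|$. By
o-minimality, each occurrence of $\bool$ in $\varphi$ has a constant output near
$+\infty$ and a constant output near $-\infty$. Substituting these constants gives
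analytic functions $\varphi_+$ and $\varphi_-$ that agree with $\varphi$ near
$+\infty$ and $-\infty$, respectively. By the identity theorem, $\varphi_+(x)=x$ and
$\varphi_-(x)=0$ on all of $\R$. But the two networks differ only in constants, so
\eqref{eq:lip} and induction show that $\varphi_+-\varphi_-$ is bounded.
\end{proof}

\begin{corollary}\label{cor:positive}
Conditions (a)--(c) hold for $\Sigma=\{\elu\}$. They also hold for
$\Sigma=\{\spl,\trelu\}$, although they fail for $\{\spl\}$ and for $\{\trelu\}$.
\end{corollary}

\begin{proof}
The network $\psi(x)=\elu(x)-\eu\cdot\elu(x-1)$ equals $\eu-1$ for $x\le0$ and
$(1-\eu)x+\eu$ for $x\ge1$. Hence $(\psi(2x)-\psi(x))/(1-\eu)=\relu(x)$ for
$|x|\ge1$. Since $\spl(x)-\spl(-x)=x$, the network
\[
\spl(x)-\trelu(\spl(x))-\trelu(\spl(-x))+1
\]
also equals $\relu(x)$ for $|x|\ge1$. The two failures follow from
Corollary~\ref{cor:negative}.
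\end{proof}

\begin{proposition}[Tameness and linear growth are needed]\label{prop:sharp}
Condition (a) holds and condition (b) fails for
\begin{enumerate}
\item the tame collection $\{\sig,\ x\mapsto x^2\}$, and
\item the bounded collection $\{\sig,\bool,\chi\}$, where $\chi$ is the indicator of
a suitable subset of $(0,1)$.
\end{enumerate}
\end{proposition}

\begin{proof}
In (1) all networks are analytic, and in (2) they have the form $cx+O(1)$. So (b)
fails in both cases.

(1) Squaring gives products, so we can form
$f\coloneqq\dm\bigl(z\cdot\sig(z\cdot\dm\dm1)\bigr)-\dm1+\frac72$. At a neighbour of
a node $v$, the value $m$ of $\dm\dm1$ is at least $\deg(v)$, and
\[
|z\,\sig(mz)-\relu(z)|\le|z|\,\eu^{-m|z|}\le1/(\eu m).
\]
Thus $|f-(\Estar-\frac12)|\le1/\eu<\frac12$. As $\Estar$ is integer-valued,
$f_\B=(\Estar)_\B$.

(2) The numbers $\sig(k+\frac13)$, $k\in\Z$, are linearly independent over $\Q$.
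Indeed, they are the values of the rational functions $T^m/(1+T^m)$, $m=3k+1$, at the
transcendental number $\eu^{1/3}$. The integers $|m|$ are distinct, and among finitely
many of these functions only the one with the largest $|m|$ has a pole at
$\eu^{\pi\mathrm i/|m|}$. Hence the value of
$s\coloneqq\sig\bigl(\dm\,\sig(z+\frac13)\bigr)$ at a node determines the multiset of
$z$-values of its neighbours, and with it the value of $\Estar$. Let $\chi$ be the
indicator of the set of values that $s$ takes, over all graphs, at nodes with
$\Estar>0$. Then $\chi(s)$ defines $(\Estar)_\B$.
\end{proof}

The theorem of \cite{Power} also admits eventually constant functions that are not
tame, and Theorem~\ref{thm:main} does not cover those. Since $\chi$ is eventually
constant, part (2) shows that no separation by $\Estar$ can admit them together with
the sigmoid.

\begin{remark}[GNN formulation]
Since $\Sigma\MPLang$ and $(\Sigma\cup\{\mathrm{id}\})$-GNNs compute the same queries
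\cite{GSV,Logical}, one fixed ReLU-GNN defines a node property that no GNN of any
width or depth defines with identity layers and activations as in
Corollary~\ref{cor:negative}. In contrast, $\{\elu,\mathrm{id}\}$-GNNs simulate all
ReLU-GNNs with rational weights on Boolean-featured graphs.
\end{remark}

\paragraph{Proof strategy.}
We must show that (a) implies (b). As in \cite{Power}, we evaluate a candidate
expression $f$ on the quotient matrix of an equitable partition, and we perturb the
matrix so that $\Estar$ crosses the threshold while $f$ stays unchanged. Two
difficulties arise. First, the expression $s$ above shows that such a perturbation
need not exist over the integers. We therefore let the entries be infinite elements of
an elementary extension, of widely different magnitudes. O-minimality forces $f$ to be
correct on these matrices too. Second, bounded activations \emph{can} transmit
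$\relu(z)$ once the nodes agree on a small $\varepsilon>0$, because
$\trelu(\varepsilon z)=\varepsilon\,\relu(z)$ for $|\varepsilon z|\le1$. We prevent
such agreement by placing gadgets on a graph of large girth, a familiar device in
distributed lower bounds \cite{Lin}. If (b) fails, each gadget has a perturbation that
changes $\Estar$ by $2$ and the summed messages of $f$ only infinitesimally. The error
vector of a gadget involves boundedly many magnitudes. Hence some node has many
adjacent gadgets whose errors have no magnitude in common, and such errors can be made
to cancel exactly.

\section{The graph family}\label{sec:graphs}

A \emph{template} consists of a finite set of \emph{classes}, a feature value
$P_X\in\{0,1\}$ for each class $X$, and a real matrix $D=(D_{XY})$ indexed by the
classes. An expression $h$ has a value $h_X$ at each class $X$, given by
$(\dm h)_X\coloneqq\sum_YD_{XY}h_Y$ and by evaluating the other constructors class by
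class.

\begin{lemma}[Unfolding]\label{lem:unfold}
Suppose that $D$ has nonnegative integer entries and that $D_{XY}>0$ if and only if
$D_{YX}>0$. For each class $X$ and each $r\ge0$ there is a finite tree with one
Boolean feature at whose root every expression $h$ of depth at most $r$ has value
$h_X$.
\end{lemma}

\begin{proof}
Start with a root of class $X$. Give each node of class $Y$ at distance less than $r$
from the root $D_{YY'}$ children of each class $Y'$, or one fewer if its parent has
class $Y'$. In the latter case $D_{YY'}\ge1$ by hypothesis. Nodes inherit the feature
of their class. Each such node of class $Y$ now has exactly $D_{YY'}$ neighbours of
class $Y'$. By structural induction, an expression $h$ of depth $k$ has value $h_Y$ at
all nodes of class $Y$ within distance $r-k$ of the root.
\end{proof}

Fix integers $K,r,n\ge1$, and put $\Delta\coloneqq2K+1$ and
$J\coloneqq\{-n,\dots,n\}$. Erd\H{o}s and Sachs \cite{ES} proved that there are finite
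$\Delta$-regular graphs of arbitrarily large girth. Taking a bipartite double cover,
we obtain a $\Delta$-regular bipartite graph $\Gamma$ of girth greater than $2r+2$.
Call its sides $V$ and $W$, so that $|V|=|W|$, and write $v\sim w$ for adjacency. The
parameters of the family are
\[
y_{w,j}\quad(w\in W,\ 1\le j\le n),\qquad
d_{v,w,j}\quad(v\in V,\ w\sim v,\ j\in J).
\]
We say that $w$ \emph{owns} $y_{w,j}$ and that $v$ \emph{owns} $d_{v,w,j}$. We
abbreviate $y_{w,0}\coloneqq0$ and $y_{w,-j}\coloneqq-y_{w,j}$. List the parameters as
a tuple $\theta$, in an order such that
\begin{itemize}
\item all $y$-parameters precede all $d$-parameters,
\item $y_{w,1},\dots,y_{w,n}$ occur in this order for each $w$, and
\item for each $v\in V$, the last parameter owned by $v$ has index $j=n$.
\end{itemize}

For $t\in\{0,2\}^V$ we define a template $T(\theta,t)$. Each $v\in V$ carries two
classes $O_v$ and $L_v$. Each $w\in W$ carries a \emph{gadget} with classes $X_w^+$,
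$X_w^-$ and $Z_{w,j}$ for $j\in J$. The feature is $1$ on the classes $X_w^+$ and $0$
on all others. For $v\sim w$ and $j\in J$, the matrix has the following entries, and
all unlisted entries are zero:
\[
\begin{array}{c|c|c}
\text{row}&\text{column}&\text{entry}\\\hline
O_v&Z_{w,j}&d_{v,w,j}\\
O_v&L_v&\ell_v\\
L_v&O_v&1\\
Z_{w,j}&O_v&1\\
Z_{w,j}&X_w^+&y_{w,n}+y_{w,j}+\Delta\\
Z_{w,j}&X_w^-&y_{w,n}-y_{w,j}+1\\
X_w^\pm&Z_{w,j}&1
\end{array}
\]
Here
\begin{equation}\label{eq:ell}
\ell_v\coloneqq\sum_{w\sim v}\sum_{j\in J}d_{v,w,j}\bigl(2\,\relu(y_{w,j})-1\bigr)+4-t_v .
\end{equation}
Call $(\theta,t)$ \emph{admissible} if all listed entries are positive. If, in
addition, $\theta$ has integer coordinates, then Lemma~\ref{lem:unfold} applies to
$T(\theta,t)$.

\section{Evaluation of expressions on the graph family}\label{sec:evaluation}

The entries $\ell_v$ were chosen to prescribe the values of $\Estar$.

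\begin{proposition}\label{prop:value}
In $T(\theta,t)$ we have $(\Estar)_{O_v}=t_v$ for every $v\in V$.
\end{proposition}

\begin{proof}
From the table, $z_{L_v}=0$ and
\[
z_{Z_{w,j}}=(y_{w,n}+y_{w,j}+\Delta)-(y_{w,n}-y_{w,j}+1)-\Delta+1=2y_{w,j}.
\]
Hence
$(\Estar)_{O_v}=\sum_{w,j}d_{v,w,j}\bigl(2\,\relu(y_{w,j})-1\bigr)-\ell_v+4=t_v$.
\end{proof}

From now on, $\Sigma$ has linear growth and its members are definable in an o-minimal
structure $\mathcal R$. Let $f$ be a $\Sigma\MPLang$ expression over the feature $P$,
and let $H$ be the set of its subexpressions, including $f$. Inside a gadget, the
members of $H$ behave like feedforward networks with variable parameters. For
$\pi=(p_h,q_h)_{h\in H}$, define functions $\varphi_h(x)=\varphi_h(x;\pi)$ by
\[
\begin{gathered}
\varphi_1=1,\qquad\varphi_P=0,\qquad\varphi_{\dm h}(x)=p_{\dm h}+q_{\dm h}\,x,\\
\varphi_{ah}=a\varphi_h,\qquad\varphi_{h+h'}=\varphi_h+\varphi_{h'},\qquad
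\varphi_{\sigma(h)}=\sigma\circ\varphi_h .
\end{gathered}
\]
They are definable jointly in $x$ and $\pi$.

\begin{lemma}[Values in a gadget]\label{lem:gadget}
There is a real constant $C$, depending only on $f$, with the following property. Put
\[
\Pi\coloneqq\{\pi:|q_h|\le C\text{ for all }h\in H\}.
\]
Let $r$ be at least the depth of $f$, and fix $t$ and $w\in W$. Then there is a tuple
$\pi_w\in\Pi$, which is a definable function of the parameters owned within distance
$r$ of $w$ in $\Gamma$, such that in $T(\theta,t)$
\[
h_{Z_{w,j}}=\varphi_h(y_{w,j};\pi_w)\qquad\text{for all }h\in H,\ j\in J.
\]
\end{lemma}

\begin{proof}
For $\dm h\in H$ put $p_{\dm h}\coloneqq(\dm h)_{Z_{w,0}}$ and
$q_{\dm h}\coloneqq h_{X_w^+}-h_{X_w^-}$, and let the remaining coordinates of $\pi_w$
be zero. The table gives $(\dm h)_{Z_{w,j}}=p_{\dm h}+q_{\dm h}\,y_{w,j}$, so the
displayed identity follows by induction on $h$.

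\step{Boundedness.}
We claim that $|h_{X_w^+}-h_{X_w^-}|$ is bounded by a constant depending only on $h$.
The difference is $0$ for $h=1$ and $1$ for $h=P$. It is $0$ for $h=\dm h'$, because
$X_w^+$ and $X_w^-$ have the same row. Linear combinations preserve boundedness, and
so do activations, by \eqref{eq:lip}. This gives $C$.

\step{Locality.}
Let $X$ be a class carried by a vertex $u$ of $\Gamma$. The row of $X$ involves only
classes carried, and parameters owned, within distance $1$ of $u$. By induction, if
$h$ has depth $k$, then $h_X$ is a definable function of the parameters owned within
distance $k$ of $u$. This applies to all coordinates of $\pi_w$.
\end{proof}

\section{Scales and asymptotic cancellation}\label{sec:scales}

Fix a sufficiently saturated elementary extension $\M$ of $\mathcal R$. An element of
$\M$ is \emph{infinite} if its absolute value exceeds every real number, and
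\emph{infinitesimal} if its absolute value is below every positive real number.
Templates can be evaluated with $\theta$ taken from $\M$. Lemma~\ref{lem:gadget}
remains valid there, with the same $C$, because it is first-order in $\theta$.

\begin{definition}[Scales]
A \emph{scale} is a tuple $(b_1,\dots,b_m)$ from $\M$ in which each $b_i$ exceeds
every element of $\gen{b_1,\dots,b_{i-1}}$. In particular, $b_1$ exceeds every real
number.
\end{definition}

By saturation, there are scales of every length. The next lemma connects them to
integers.

\begin{lemma}[Transfer]\label{lem:transfer}
Let $S\subseteq\R^m$ be a definable set whose extension to $\M$ contains a scale. Then
$S$ contains a point of $\Z^m$, and $S$ has a definable subset, closed in $\R^m$,
whose extension contains every scale of length $m$.
\end{lemma}

\begin{proof}
We use induction on $m$, the case $m=0$ being trivial. By cell decomposition we may
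assume that $S$ is a cell containing the scale $b$. Its projection
$S'\subseteq\R^{m-1}$ contains the scale $(b_1,\dots,b_{m-1})$. Since $b_m$ exceeds
$\gen{b_1,\dots,b_{m-1}}$, the cell $S$ is neither the graph of a definable function
on $S'$ nor bounded above by one. Hence
\[
S\supseteq\{(x,s):x\in S',\ s>\xi(x)\}
\]
for a continuous definable $\xi:S'\to\R$. Thus every integer point of $S'$ extends to
one of $S$. If $S''\subseteq S'$ is the closed set given by induction, then
$\{(x,s):x\in S'',\ s\ge\xi(x)+1\}$ is as required.
\end{proof}

For positive infinite $a,b\in\M$, write $a\preceq b$ if $a\le\psi(b)$ for some
definable $\psi:\R\to\R$. By monotonicity, such a $\psi$ tends to $+\infty$ and is
eventually increasing, so $\preceq$ is transitive. It is total because $a\le b$
implies $a\preceq b$.

\begin{definition}[Levels]
The \emph{levels} are the equivalence classes of the total preorder $\preceq$. For a
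finite tuple $a$ from $\M$, let $\Lev(a)$ be the set of levels of the positive
infinite elements of $\gen a$.
\end{definition}

Classifications of this kind, and bounds like part (2) below, are due to Tyne
\cite{Tyne1,Tyne2}. We include a proof of the form that we need.

\begin{lemma}[Counting levels]\label{lem:levels}\leavevmode
\begin{enumerate}
\item A tuple of positive infinite elements is a scale if and only if its levels are
strictly increasing.
\item If $a$ has $k$ entries, then $|\Lev(a)|\le k$.
\item If $b$ is a scale, then $\Lev(b)$ consists of the levels of the entries of $b$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The levels of a scale increase strictly by definition. Conversely, let
$b_1,\dots,b_m$ have strictly increasing levels, with $m\ge2$. By induction,
$b'=(b_1,\dots,b_{m-1})$ is a scale. Let $F$ be a definable function. By cell
decomposition and Lemma~\ref{lem:transfer}, $F$ is continuous on a closed definable
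set $S$ containing $b'$. By compactness,
\[
\psi(s)\coloneqq\max\bigl(\{0\}\cup\{F(x):x\in S,\ \|x\|_\infty\le s\}\bigr)
\]
is a definable function $\R\to\R$. Then $F(b')\le\psi(b_{m-1})<b_m$.

(2) Otherwise, by (1), $\gen a$ contains a scale of length $k+1$, contrary to
exchange.

(3) The entries of $b$ already supply as many levels as (2) allows.
\end{proof}

Any $K+1$ vectors in $\M^K$ satisfy a linear relation. We need one with bounded
coefficients that sum to $1$. Disjointness of levels guarantees this.

\begin{lemma}[Exact cancellation]\label{lem:cancel}
Let $g_1,\dots,g_{K+1}\in\M^K$ have infinitesimal entries, and suppose that the sets
$\Lev(g_i)$ are pairwise disjoint. Then there are $\gamma_1,\dots,\gamma_{K+1}\in\M$
with
\[
\sum_i\gamma_ig_i=0,\qquad\sum_i\gamma_i=1,\qquad|\gamma_i|\le2 .
\]
\end{lemma}

\begin{proof}
Call two nonzero elements \emph{apart} if their quotient is infinite or infinitesimal.
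A nonempty finite sum of pairwise apart elements equals its term of largest absolute
value times $1+\varepsilon$, with $\varepsilon$ infinitesimal.

\step{Bases.}
The real span of the entries of $g_i$ has a basis $\mathcal E_i$ of pairwise apart
elements. To find one, take any basis and let $\beta$ be its element of largest
absolute value. From each other element subtract the real multiple of $\beta$ that
makes it infinitesimal relative to $\beta$. Then repeat with the span of these
remainders. The elements of $\mathcal E_i$ are infinitesimal, so those of
$\mathcal E_i\cup\{1\}$ are still pairwise apart.

\step{Monomials.}
A \emph{monomial} is a product $\beta_1\cdots\beta_{K+1}$ with
$\beta_i\in\mathcal E_i\cup\{1\}$. Monomials with different choices of factors are
apart. Indeed, their quotient is a nonempty product of elements $\rho_i\in\gen{g_i}$,
for distinct $i$, each of which is infinite or infinitesimal. The elements
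$\max\{|\rho_i|,|\rho_i|^{-1}\}$ have distinct levels by hypothesis. So the largest of
them exceeds every power of the others, and the product is infinite or infinitesimal.

\step{The relation.}
Choose a minimal set $I$ such that $(g_i)_{i\in I}$ is linearly dependent over $\M$.
By Cramer's rule there is a nontrivial relation $\sum_{i\in I}\delta_ig_i=0$ in which
$\delta_i$ is, up to sign, a minor of order $|I|-1$ of the matrix with columns $g_j$,
$j\in I\setminus\{i\}$. A minor of order $0$ is $1$. By minimality, no $\delta_i$
vanishes. Expanding the minor writes $\delta_i$ as a real linear combination of
monomials in which $\beta_j\ne1$ exactly for $j\in I\setminus\{i\}$. So $\delta_i$ is
a nonzero real multiple of one such monomial, times $1+\varepsilon$ with $\varepsilon$
infinitesimal. Different $i$ give different monomials, so the $\delta_i$ are pairwise
apart. Hence $\delta\coloneqq\sum_{i\in I}\delta_i$ satisfies
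$|\delta|\ge\frac12\max_i|\delta_i|>0$. Take $\gamma_i\coloneqq\delta_i/\delta$ for
$i\in I$, and $\gamma_i\coloneqq0$ otherwise.
\end{proof}

The vectors $g_i$ will come from the following property of $f$.

\begin{definition}[Asymptotic cancellation]\label{def:ac}
The expression $f$ has \emph{asymptotic cancellation} if there is an $n\ge1$ with the
following property. Let $y=(y_1,\dots,y_n)$ be a scale, put $y_0=0$ and $y_{-j}=-y_j$,
and let $\pi\in\Pi$ have entries in $\M$. Then there are
$a_{-n},\dots,a_n\in\gen{y,\pi}$ with $|a_j|\le y_n$ and
\begin{equation}\label{eq:ac}
\sum_ja_j=0,\qquad\sum_ja_j\,\relu(y_j)=1,\qquad
\Bigl|\sum_ja_j\,\varphi_h(y_j;\pi)\Bigr|\le\frac1{y_1}\quad\text{for all }h\in H.
\end{equation}
\end{definition}

\begin{lemma}\label{lem:ac}
Suppose that every member of $\Sigma$ other than $\bool$ is continuous, and that
$\Sigma$ does not reproduce ReLU. Then every $\Sigma\MPLang$ expression over $P$ has
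asymptotic cancellation.
\end{lemma}

We first derive the main theorem from this lemma, and prove the lemma in
Section~\ref{sec:ac}.

\section{Proof of Theorem~\ref{thm:main}}

Proposition~\ref{prop:simulate} shows that (b) implies (c), and (c) implies (a)
because $\Estar$ is rational. It remains to show that (a) implies (b).

We may assume that every member of $\Sigma$ other than $\bool$ is continuous. Indeed,
suppose that $\bool\in\Sigma$. By monotonicity and linear growth, each
$\sigma\in\Sigma$ has finitely many discontinuities $c$, with finite one-sided limits
$\sigma(c^\pm)$. The function
\[
\sigma(x)-\sum_c\Bigl[\bigl(\sigma(c^+)-\sigma(c)\bigr)\bool(x-c)
+\bigl(\sigma(c^-)-\sigma(c)\bigr)\bool(c-x)\Bigr]
\]
is continuous, definable and of linear growth. Replacing each $\sigma\ne\bool$ by this
function changes neither the networks nor the expressible queries.

Suppose now that $f$ is Boolean equivalent to $\Estar$ on finite trees and that (b)
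fails. Let $H$ be the set of subexpressions of $f$. Build the family of
Section~\ref{sec:graphs} with $K\coloneqq|H|$, with $r$ at least the depths of $f$ and
$\Estar$, and with the $n$ provided by Lemma~\ref{lem:ac}.

\step{Correctness on scales.}
Fix $v\in V$ and $t\in\{0,2\}^V$. Consider the set of real $\theta$ for which
$(\theta,t)$ is admissible and exactly one of the inequalities $f_{O_v}>0$ and $t_v>0$
holds in $T(\theta,t)$. This set is definable. By Lemma~\ref{lem:unfold} and
Proposition~\ref{prop:value}, an integer point in it would give a finite tree on which
$f_\B\ne(\Estar)_\B$. By Lemma~\ref{lem:transfer}, it therefore contains no scale. So
whenever $\theta$ is a scale and $(\theta,t)$ is admissible,
\begin{equation}\label{eq:correct}
f_{O_v}>0\text{ in }T(\theta,t)\quad\iff\quad t_v>0 .
\end{equation}

\step{The first template.}
Fix a scale $\theta$. Then $(\theta,0)$ is admissible. Positivity is clear for all
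listed entries except $\ell_v$. In \eqref{eq:ell}, the last parameter owned by $v$ has
coefficient $2y_{w,n}-1>1$, and the sum of the other terms is a definable function of
earlier parameters. Hence $\ell_v>0$ as well.

For $w\in W$, the tuple $(y_{w,1},\dots,y_{w,n})$ is a scale. Apply
Definition~\ref{def:ac} to it and to the tuple $\pi_w$ of Lemma~\ref{lem:gadget}, and
call the resulting coefficients $a_{w,j}$. With values taken in $T(\theta,0)$, put
\[
g_w\coloneqq\Bigl(\sum_{j\in J}a_{w,j}\,h_{Z_{w,j}}\Bigr)_{h\in H}\in\M^K .
\]
By \eqref{eq:ac}, the entries of $g_w$ are infinitesimal. They lie in
$\gen{\theta^w}$, where $\theta^w$ is the subtuple of $\theta$ owned within distance
$r$ of $w$. This subtuple is a scale. By Lemma~\ref{lem:levels}, $\Lev(g_w)$ has at
most $K$ elements, and each of them is the level of an entry of $\theta^w$. Distinct
parameters have distinct levels, so each element of $\Lev(g_w)$ has a well-defined
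owner, within distance $r$ of $w$.

\step{Gadgets with disjoint levels.}
For every $w\in W$ and every level in $\Lev(g_w)$, choose a shortest path in $\Gamma$
from $w$ to the owner of that level. If the path has positive length, mark its first
edge. At most $K|W|=K|V|$ edges are marked, so some $v\in V$ is incident with at most
$K$ marked edges. Since $\Delta=2K+1$, there are distinct neighbours
$w_1,\dots,w_{K+1}$ of $v$ such that no edge $vw_i$ is marked.

The sets $\Lev(g_{w_i})$ are pairwise disjoint. For suppose that $\Lev(g_{w_i})$ and
$\Lev(g_{w_k})$ share a level, with $i\ne k$, and let $u$ be its owner. The chosen
paths from $w_i$ and $w_k$ to $u$ do not begin with the edge to $v$. Prefixing them
with $vw_i$ and $vw_k$ gives two distinct non-backtracking walks from $v$ to $u$, each
of length at most $r+1$. Their union contains a cycle of length at most $2r+2$,
contrary to the choice of $\Gamma$.

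\step{The second template.}
Apply Lemma~\ref{lem:cancel} to $g_{w_1},\dots,g_{w_{K+1}}$ to obtain
$\gamma_1,\dots,\gamma_{K+1}$. Define $\theta'$ by
\[
d'_{v,w_i,j}\coloneqq d_{v,w_i,j}+\gamma_i\,a_{w_i,j}\qquad(1\le i\le K+1,\ j\in J),
\]
keeping all other parameters. Let $t'_v\coloneqq2$, and let $t'$ vanish elsewhere.
Because the $y$-parameters precede the $d$-parameters,
\[
|\gamma_i\,a_{w_i,j}|\le2y_{w_i,n}<\tfrac12\,d_{v,w_i,j}.
\]
Thus every parameter keeps its level, and $\theta'$ is a scale by
Lemma~\ref{lem:levels}(1). By \eqref{eq:ell} and \eqref{eq:ac}, the entry $\ell_v$
changes by
\[
\sum_i\gamma_i\sum_ja_{w_i,j}\bigl(2\,\relu(y_{w_i,j})-1\bigr)-2=2\sum_i\gamma_i-2=0 .
\]
Hence $(\theta',t')$ is admissible, and $T(\theta',t')$ differs from $T(\theta,0)$
only in the entries with row $O_v$ and column $Z_{w_i,j}$.

\step{The contradiction.}
We claim that every $h\in H$ has the same values, at all classes, in both templates.
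We use structural induction. The only case to check is the value of an aggregation
$\dm h$ at $O_v$. By the induction hypothesis, this value changes by
\[
\sum_i\gamma_i\sum_ja_{w_i,j}\,h_{Z_{w_i,j}},
\]
which is the $h$-coordinate of $\sum_i\gamma_ig_{w_i}=0$. This proves the claim. In
particular, $f_{O_v}$ is the same in both templates. But by \eqref{eq:correct} it is
nonpositive in $T(\theta,0)$ and positive in $T(\theta',t')$. \qed

\section{Not reproducing ReLU implies asymptotic cancellation}\label{sec:ac}

We now prove Lemma~\ref{lem:ac}. Assume that every member of $\Sigma$ other than
$\bool$ is continuous. Put
\[
\Phi_h(x;\pi)\coloneqq\varphi_h(x;\pi)-\varphi_h(0;\pi),\qquad
\Phi\coloneqq(\Phi_h)_{h\in H}.
\]
Until the last step of the proof, all numbers are real. Although the biases $p_h$ are
unbounded, the functions $\Phi_h$ have the following compactness property.

\begin{lemma}[Limits are networks]\label{lem:limit}
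Every sequence $(\pi_i)$ in $\Pi$ has a subsequence along which, for each $h\in H$,
the functions $\Phi_h(\,\cdot\,;\pi_i)$ converge pointwise on $\R$ to a
$\Sigma$-network $\Psi_h$.
\end{lemma}

\begin{proof}
We treat the members of $H$ in order of size, passing to a subsequence at each step.

\step{Base and linear cases.}
We have $\Phi_1=\Phi_P=0$, and pointwise limits commute with linear combinations.

\step{Aggregation.}
Here $\Phi_{\dm h}(x;\pi)=q_{\dm h}\,x$ with $|q_{\dm h}|\le C$. Pass to a subsequence
along which $q_{\dm h}$ converges.

\step{Continuous activations.}
Put $\beta_i\coloneqq\varphi_h(0;\pi_i)$, so that
\[
\Phi_{\sigma(h)}(x;\pi_i)=\sigma\bigl(\beta_i+\Phi_h(x;\pi_i)\bigr)-\sigma(\beta_i).
\]
We may assume that $\beta_i\to\beta\in[-\infty,+\infty]$. If $\beta$ is finite, the
limit is $\sigma(\beta+\Psi_h(x))-\sigma(\beta)$ by continuity. If $\beta=\pm\infty$,
the limit is $c^\sigma_\pm\Psi_h(x)$ by the mean value theorem, because
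$\sigma'\to c^\sigma_\pm$ at $\pm\infty$. Both limits are $\Sigma$-networks.

\step{The unit step.}
This case occurs only if $\bool\in\Sigma$. By uniform finiteness, the functions
$\varphi_{\bool(h)}(\,\cdot\,;\pi_i)$, which take values in $\{0,1\}$, have boundedly
many discontinuities. Pass to a subsequence along which the number of discontinuities
is constant, their positions converge in $[-\infty,+\infty]$, and the list of values
on the complementary intervals is constant. The functions then converge everywhere
except possibly at the finitely many limit positions, and a further subsequence
converges there too. The limit is the indicator of a finite union of points and
intervals. It is therefore a linear combination of $1$ and of functions $\bool(x-c)$
and $\bool(c-x)$. Subtracting its value at $0$ gives the network $\Psi_{\bool(h)}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ac}]
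For $\pi\in\Pi$, $\lambda\in\R^H$ and $\eta>0$, put
\[
S(\pi,\lambda,\eta)\coloneqq\Bigl\{x>0:\
\bigl|\langle\lambda,\Phi(u;\pi)\rangle-\relu(u)\bigr|\le\eta
\text{ for both }u=x\text{ and }u=-x\Bigr\}.
\]
These sets form a definable family. By uniform finiteness, we can choose $n\ge2$ so
that each of them has fewer than $n$ connected components.

\step{No approximation on long intervals.}
Call a pair $(A,B)$ with $1\le A<B$ \emph{wide} if there are no $\pi\in\Pi$ and
$\lambda$ with $\|\lambda\|_1\le A$ such that $[A,B]\subseteq S(\pi,\lambda,1/B)$.
This is a definable condition.

For every $A\ge1$, the pair $(A,B)$ is wide for all sufficiently large $B$. Otherwise
there are $B_i\to\infty$ with witnesses $\pi_i$ and $\lambda_i$. Pass to a subsequence
as in Lemma~\ref{lem:limit} along which also $\lambda_i\to\lambda$. Then the
$\Sigma$-network $\sum_h\lambda_h\Psi_h$ equals $\relu(x)$ for all $|x|\ge A$, so
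$\Sigma$ reproduces ReLU, contrary to the hypothesis.

By definable choice, there is a definable $\xi$ such that $(A,B)$ is wide whenever
$A\ge1$ and $B>\xi(A)$.

\step{No approximation on samples.}
Let $y_1,\dots,y_n$ be reals such that every pair $(y_j,y_{j+1})$ is wide. Put
$y_0=0$ and $y_{-j}=-y_j$, and let $\pi\in\Pi$. We claim that
\begin{equation}\label{eq:far}
\max_{j\ne0}\bigl|\langle\lambda,\Phi(y_j;\pi)\rangle-\relu(y_j)\bigr|>\frac1{y_n}
\qquad\text{whenever }\|\lambda\|_1\le y_1 .
\end{equation}
If not, then $y_1,\dots,y_n$ all lie in $S(\pi,\lambda,1/y_n)$. Two of them lie in the
same component, so this set contains an interval $[y_j,y_{j+1}]$ with $1\le j<n$. As
$\|\lambda\|_1\le y_j$ and $1/y_n\le1/y_{j+1}$, the pair $(y_j,y_{j+1})$ is then not
wide.

\step{Duality.}
In $\R^{2n}$, with coordinates indexed by $j\ne0$, consider the point
$\rho\coloneqq(\relu(y_j))_j$ and the compact convex set
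\[
Q\coloneqq\bigl\{\bigl(\langle\lambda,\Phi(y_j;\pi)\rangle\bigr)_j:
\|\lambda\|_1\le y_1\bigr\}.
\]
By \eqref{eq:far}, $Q$ is disjoint from the closed $\ell_\infty$-ball of radius
$1/y_n$ around $\rho$. A separating hyperplane gives a vector $b$ with $\|b\|_1=1$ and
\[
\langle b,\rho\rangle-\frac1{y_n}\ \ge\ \max_{u\in Q}\langle b,u\rangle
\ =\ y_1\Bigl\|\sum_{j\ne0}b_j\,\Phi(y_j;\pi)\Bigr\|_\infty .
\]
In particular, $\langle b,\rho\rangle\ge1/y_n$. Put
$a_j\coloneqq b_j/\langle b,\rho\rangle$ for $j\ne0$, and
$a_0\coloneqq-\sum_{j\ne0}a_j$. Then $|a_j|\le y_n$ for all $j$, and the two equations
in \eqref{eq:ac} hold. Moreover, for $h\in H$,
\[
\Bigl|\sum_ja_j\,\varphi_h(y_j;\pi)\Bigr|
=\Bigl|\sum_{j\ne0}a_j\,\Phi_h(y_j;\pi)\Bigr|\le\frac1{y_1}.
\]

\step{Passing to scales.}
We have proved a first-order statement about $\mathcal R$: for all $y_1,\dots,y_n$
whose consecutive pairs are wide, and all $\pi\in\Pi$, there are $a_j$ with
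$|a_j|\le y_n$ that satisfy \eqref{eq:ac}. Now let $y$ be a scale and let $\pi\in\Pi$
have entries in $\M$. Since $y_{j+1}>\xi(y_j)$, the consecutive pairs of $y$ are wide.
The statement holds in the elementary substructure $\gen{y,\pi}$ of $\M$, so the $a_j$
can be chosen there.
\end{proof}

\end{document}
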